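\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{\textbf{A sharp criterion for the existence of optimal relaxed controls of nondegenerate G-stochastic systems with controlled jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when systems driven by a G-Brownian motion and a Poisson measure have an optimal relaxed control adapted to the noise. The coefficients are bounded and Lipschitz in time and state, the terminal cost is smooth, and the diffusion coefficient is uncontrolled and uniformly nondegenerate. Every such system has an optimal relaxed control if and only if the jump intensity is finite and either the state is scalar or the volatility is certain. The main step shows that the Zvonkin--Veretennikov theorem fails under any amount of volatility uncertainty. In dimension at least two, for every $\alpha<1$, there is a bounded $\alpha$-H\"older drift $b$ such that, from each starting point, $dX=b(X)dt+dB$ has no strong solution under one of the admissible laws. For time-dependent drifts, Osgood's condition is the exact threshold.
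\end{abstract}

\section{Introduction}

Let $B$ be an $n$-dimensional $G$-Brownian motion \cite{Peng} and $N$ a Poisson random measure with intensity $\nu(d\theta)dt$. We study the system in $\R^n$
\begin{equation}\label{SDE}
dx_t=b(t,x_t,u_t)dt+\sigma(t,x_t)dB_t+\gamma(t,x_t,u_t)d\langle B\rangle_t+\int_\Gamma f(t,x_{t-},\theta,u_t)\widetilde N(dt,d\theta),
\end{equation}
with $x_0=x$. The controller minimizes the worst-case cost
\begin{equation}\label{cost}
J(u)=\sup_{\PP\in\cP}\E^{\PP}\Big[g(x_T)+\int_0^Th(t,x_t,u_t)dt\Big].
\end{equation}
Here $\cP$ consists of the laws under which the volatility $d\langle B\rangle_t/dt$ stays in a given compact convex set $\Sigma$ of positive definite matrices. A control is one process, adapted to the noise, which is used under all these laws.

In the classical theory one obtains a minimizer by allowing measure-valued, or relaxed, controls. See El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{EKNJ} for diffusions, and Kushner \cite{Ku} and Ben Gherbal and Mezerdi \cite{BM} for controlled jumps. In the $G$-framework, the existence of an optimal relaxed control was stated by Redjil and Choutri \cite{RC}, and then for controlled jumps \cite{RGK} and for equations with memory \cite{EBRK,KE}. It is the starting point of the relaxed maximum principle of Gherbal, Redjil and Kebiri \cite{GRK}.

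The two settings differ in an important way. Classical compactness arguments produce an optimal control on an enlarged probability space, whereas in \eqref{cost} the control must be a function of the given noise. For a nondegenerate classical diffusion with controlled drift this causes no trouble: by the theorem of Zvonkin \cite{Zv} and Veretennikov \cite{Ve}, any bounded measurable feedback has a strong solution. One might expect nondegenerate $G$-Brownian noise to have the same effect.

In this paper we show that it does not, and we settle the existence question for nondegenerate systems. Under the boundedness, regularity and ellipticity assumptions (A) of Section 2, our main result (Theorem \ref{main}) is the following.

\begin{quote}
\emph{Every system has an optimal relaxed control if and only if $\nu(\Gamma)<\infty$ and, in addition, $n=1$ or $\Sigma$ is a single matrix.}
\end{quote}

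When these conditions hold, the optimal control is a Borel functional of the past noise and mixes at most two actions. When $n\ge2$ and $\Sigma$ contains two matrices, however close, existence fails already for $dx_t=u_tdt+dB_t$. The running cost in this example is smooth, independent of time and convex in $u$, and the failure occurs for every initial state and horizon. So the existence statement of \cite{RC} does not hold in general. Controlled jumps of infinite intensity are a second obstruction, present even for a scalar state and a classical Brownian motion.

The first obstruction comes from a result of independent interest (Theorem \ref{ZV}). For $n\geq 2$ and uncertain volatility, a concave modulus of continuity $\omega$ of a bounded drift guarantees strong solutions of $dX=b(t,X)dt+dB$ under all $\PP\in\cP$ exactly when $\int_{0+}dr/\omega(r)=\infty$. Conditions of this type were used for $G$-SDEs by Bai and Lin \cite{BL}. Our result shows that nondegenerate additive noise does not allow Osgood's condition to be weakened.

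The closest earlier examples that we know are the path-dependent control problems without strong optimizers of Wang and Zhang \cite{WZ}, and the equations without strong solutions that Cox and Robinson \cite{CR} derive from the control of martingales. As in those works, the underlying mechanism is that of Tsirelson \cite{Ts}; see Yor \cite{Yor} for its discrete form. Here it is set in motion by the volatility. A position-dependent volatility can turn an oscillating force into a net drift, an effect known in physics \cite{Bu}. We quantify this effect with the correctors of periodic homogenization \cite{BLP} and use it at infinitely many scales.

Section 2 formulates the problem. Section 3 proves the existence results. Section 4 constructs the equations without strong solutions, and Section 5 proves the main theorem.

\section{Formulation of the problem}

\subsection{The G-strict control problem}

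Fix $T>0$, $n\ge1$, a nonempty compact convex set $\Sigma$ of positive definite $n\times n$ matrices, and a $\sigma$-finite measure $\nu$ on a Polish space $\Gamma$.

A relaxed control has to draw an action at each jump. We therefore give each jump an auxiliary uniform mark $z\in[0,1]$. Let $\Omega$ be the canonical space of pairs $(B,N)$, where $B$ is a continuous path in $\R^n$ with $B_0=0$, and $N$ is a point measure on $(0,T]\times\Gamma\times[0,1]$ with at most one atom at each time. We require $N$ to have finitely many atoms over each set of a fixed exhaustion of $\Gamma$ by sets of finite measure, all equal to $\Gamma$ if $\nu$ is finite. Let $\FF=(\mathcal F_t)$ be the raw filtration.

We denote by $\cP$ the set of laws under which $B$ is an $\FF$-martingale, $\langle B\rangle$ is absolutely continuous with density in $\Sigma$, and $N$ has $\FF$-compensator $dt\,\nu(d\theta)dz$. The corresponding laws of $B$ form the weakly compact convex set that represents the $G$-expectation with $G(M)=\frac12\max_{a\in\Sigma}\tr(aM)$; see \cite{DHP,DNS}. The usual $\PP$-augmentation of $\FF$ is denoted by $\FF^\PP$. It contains the universal filtration of \cite{RC,GRK}.

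The dyadic quadratic variation of $B$ converges almost surely under every $\PP\in\cP$. Taking left derivatives, we obtain one $\Sigma$-valued $\FF$-predictable process $a_t$ with $d\langle B\rangle_t=a_tdt$ under every $\PP\in\cP$.

A \emph{system} consists of a compact set $A$ of actions in a Euclidean space and of coefficients $b,\gamma,\sigma,f,h,g$. Here $\sigma$ is an $n\times n$ matrix, and $\gamma(t,x,u)$ is a linear map from symmetric matrices to $\R^n$. Our assumptions (A) are the following.

\begin{itemize}
\item[(A1)] The functions $b,\gamma,\sigma,h$ are bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $u$. Moreover $g\in C_b^3(\R^n)$.
\item[(A2)] The function $f$ is Borel and continuous in $u$. There is a bounded $\bar f\in L^2(\nu)$ such that $f(\cdot,\cdot,\theta,u)$ is bounded by $\bar f(\theta)$ and Lipschitz with constant $\bar f(\theta)$.
\item[(A3)] There is $c_0>0$ such that $\sigma\sigma^\top\ge c_0I$.
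\end{itemize}

A strict control is an $A$-valued process that is $\FF^\PP$-predictable for every $\PP\in\cP$. Its state and cost are given by \eqref{SDE} and \eqref{cost}.

\subsection{The G-relaxed control problem}

Let $\mathrm{Pr}(A)$ be the set of probability measures on $A$. Fix a Borel map $Q:\mathrm{Pr}(A)\times[0,1]\to A$ such that $Q(m,\cdot)$ sends Lebesgue measure to $m$.

\begin{definition}
A \emph{relaxed control} is a $\mathrm{Pr}(A)$-valued process $\mu$ that is $\FF^\PP$-predictable for every $\PP\in\cP$. It is called \emph{Borel} if it is $\FF$-predictable. Its \emph{relaxed Poisson measure} $N^\mu$ is the image of $N$ under $(t,\theta,z)\mapsto(t,\theta,Q(\mu_t,z))$.
\end{definition}

The compensator of $N^\mu$ is the product $dt\,\nu(d\theta)\mu_t(du)$, as required in \cite{Ku,BM,GRK}. Under each $\PP\in\cP$, the Lipschitz equation
\begin{equation}\label{RSDE}
\begin{split}
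dx_t={}&\int_A\big[b(t,x_t,u)+\gamma(t,x_t,u)a_t\big]\mu_t(du)dt+\sigma(t,x_t)dB_t\\
&+\int_{\Gamma\times A}f(t,x_{t-},\theta,u)\widetilde N^\mu(dt,d\theta,du),\qquad x_0=x,
\end{split}
\end{equation}
has a unique solution. We set
\[
J^\PP(\mu)=\E^\PP\Big[g(x_T)+\int_0^T\!\!\int_Ah(t,x_t,u)\mu_t(du)dt\Big],\qquad J(\mu)=\sup_{\PP\in\cP}J^\PP(\mu).
\]
A relaxed control is \emph{optimal} if it minimizes $J$. Strict controls correspond to $\mu_t=\delta_{u_t}$.

Progressively measurable controls, as in \cite{RC,GRK}, may also be allowed. Under each $\PP$ one then uses a predictable version, equal to the control $dt\otimes\PP$-a.e., and nothing below changes.

\section{Verification and existence results}

In this section (A) holds and $\nu(\Gamma)<\infty$. Between jumps the drift is
\[
\beta(t,x,u,a)=b(t,x,u)+\gamma(t,x,u)a-\int_\Gamma f(t,x,\theta,u)\nu(d\theta).
\]
For a function $w(t,x)$, put
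\[
\varphi[w](t,x,u,a)=\beta\cdot w_x+h+\int_\Gamma\big[w(t,x+f(t,x,\theta,u))-w(t,x)\big]\nu(d\theta).
\]
A control may depend on the current volatility $a_t$. The relevant Isaacs equation is therefore
\begin{equation}\label{HJB}
V_t+\max_{a\in\Sigma}\Big\{\tfrac12\tr(\sigma a\sigma^\top V_{xx})+\min_{u\in A}\varphi[V](t,x,u,a)\Big\}=0,\qquad V(T,\cdot)=g.
\end{equation}

Write $\|\cdot\|_\alpha$ and $\|\cdot\|_{2+\alpha}$ for the parabolic H\"older norms. We use the Evans--Krylov theorem for Bellman equations with H\"older data; see \cite[Ch.~6]{Kr}, \cite{Wa} and \cite[Ch.~XIV]{Li}. It gives $\alpha\in(0,1)$ and $C$, depending only on $n,\sigma,\Sigma,T$, with the following property. On any strip $[t_0,t_1]\times\R^n$ with $[t_0,t_1]\subset[0,T]$, if $\|g_1\|_{2+\alpha}$ and $\sup_a\|\varphi^a\|_\alpha$ are finite, then
\begin{equation}\label{Bell}
w_t+\sup_{a\in\Sigma}\big\{\tfrac12\tr(\sigma a\sigma^\top w_{xx})+\varphi^a\big\}=0,\qquad w(t_1,\cdot)=g_1,
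\end{equation}
has a unique bounded classical solution, and $\|w\|_{2+\alpha}\le C(\|g_1\|_{2+\alpha}+\sup_a\|\varphi^a\|_\alpha)$.

\begin{lemma}
Equation \eqref{HJB} has a solution with $\|V\|_{2+\alpha}<\infty$.
\end{lemma}

\begin{proof}
Work on a strip $[t_1-\tau,t_1]\times\R^n$, $\tau\le1$, with terminal value $g_1$. For $\rho\ge\|g_1\|_{2+\alpha}$, let $\mathcal K$ be the set of $w$ with $w(t_1,\cdot)=g_1$ and $\|w\|_{2+\alpha}\le\rho$. It is convex, and compact for the locally uniform convergence of $w,w_t,w_x,w_{xx}$.

For $w\in\mathcal K$ we have $|w-g_1|\le\rho\tau$. By interpolation,
\[
\|w-g_1\|_\alpha+\|(w-g_1)_x\|_\alpha\le C\rho\tau^{(1-\alpha)/2}.
\]
Let $\mathcal Tw$ solve \eqref{Bell} with $\varphi^a=\min_u\varphi[w](\cdot,\cdot,u,a)$. By (A1) and (A2), $\|\varphi^a\|_\alpha\le C(1+\|w\|_\alpha+\|w_x\|_\alpha)$. Hence
\[
\|\mathcal Tw\|_{2+\alpha}\le C'\big(1+\|g_1\|_{2+\alpha}+\rho\tau^{(1-\alpha)/2}\big)
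\]
for some $C'\ge1$. Choose $\tau$ with $C'\tau^{(1-\alpha)/2}\le\frac12$, and take $\rho=2C'(1+\|g_1\|_{2+\alpha})$. Then $\mathcal T$ maps $\mathcal K$ into itself.

If $w_j\to w$ in $\mathcal K$, every limit point of $\mathcal Tw_j$ solves the equation defining $\mathcal Tw$. So $\mathcal T$ is continuous, and it has a fixed point by the Schauder--Tychonoff theorem. Since $\tau$ does not depend on $g_1$, finitely many steps cover $[0,T]$. The time derivative is continuous at the junctions by the equation.
\end{proof}

Set
\[
\mathcal H(t,x,u,a)=V_t+\tfrac12\tr(\sigma a\sigma^\top V_{xx})+\varphi[V],\qquad H(t,x,a)=\min_{u\in A}\mathcal H(t,x,u,a),
\]
and let $A^*(t,x,a)$ be the set of minimizers. The function $H$ is bounded and uniformly continuous, and $\max_aH=0$.

\begin{proposition}\label{verif}
Every relaxed control satisfies $J(\mu)\ge V(0,x)$. If $\mu_t$ is carried by $A^*(t,x_t,a_t)$, $dt\otimes\PP$-a.e.\ for every $\PP\in\cP$, then $\mu$ is optimal.
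\end{proposition}

\begin{proof}
By It\^o's formula,
\begin{equation}\label{ito}
J^\PP(\mu)=V(0,x)+\E^\PP\int_0^T\!\!\int_A\mathcal H(t,x_t,u,a_t)\mu_t(du)dt.
\end{equation}
Since $H\le0$, the second assertion follows from the first.

For the first we use piecewise constant volatilities, in the spirit of \cite{FS}. Given $\varepsilon>0$, choose a set $\Sigma_0\subset\Sigma$ of $m$ points such that $\max_{\Sigma_0}H\ge-\varepsilon$. Let $\hat a(t,x)$ be a Borel maximizer over $\Sigma_0$, and take a grid $0=t_0<\dots<t_K=T$. Let $\bar\PP\in\cP$ be the law under which the volatility on $(t_i,t_{i+1}]$ is $a^i$, where the $a^i$ are uniform on $\Sigma_0$ and independent of each other, of the driving Brownian motion and of $N$.

Let $x_t$ be the state under $\bar\PP$. The variable $a^i$ is $\mathcal F^{\bar\PP}_{t_i}$-measurable and independent of $\mathcal F^{\bar\PP}_{t_i-}$, whereas $x_{t_i}=x_{t_i-}$ almost surely. Therefore
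\[
D_t=\prod_{i<K,\ t_i\le t}m\,\mathbf 1_{\{a^i=\hat a(t_i,x_{t_i})\}}
\]
is a bounded martingale with mean one. It moves only at the deterministic times $t_i$, so its brackets with $B$ and with the compensated measure $\widetilde N$ vanish.

Thus $\PP=D_T\bar\PP$ belongs to $\cP$. As $\PP\ll\bar\PP$, the state under $\PP$ is still $x_t$. On $(t_i,t_{i+1}]$ we have $a_t=\hat a(t_i,x_{t_i})$ and $\E^\PP|x_t-x_{t_i}|^2\le C(t-t_i)$. For a fine grid, \eqref{ito} and the uniform continuity of $H$ give $J^\PP(\mu)\ge V(0,x)-2\varepsilon T$.
\end{proof}

\begin{theorem}\label{pos}
Assume (A) and $\nu(\Gamma)<\infty$.
\begin{enumerate}
\item If $n=1$, there is an optimal Borel relaxed control such that each $\mu_t$ has at most two points in its support.
\item If $\Sigma$ is a single matrix, there is an optimal Borel strict control.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\beta_+(t,x,a)$ and $\beta_-(t,x,a)$ be the maximum and the minimum of $\beta$ over $A^*(t,x,a)$. Since $A^*$ has a closed graph and compact values, $\beta_+$ is upper semicontinuous, $\beta_-$ is lower semicontinuous, and both are attained at Borel selectors $u_\pm(t,x,a)\in A^*(t,x,a)$. Choose uniformly bounded Lipschitz functions $\beta^k\downarrow\beta_+$.

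Let $\tau$ be an $\FF$-stopping time and $\xi$ an $\mathcal F_\tau$-measurable variable. For $t\ge\tau$, consider
\[
Y^k_t=\xi+\int_\tau^t\beta^k(s,Y^k_s,a_s)ds+\int_\tau^t\sigma(s,Y^k_s)dB_s.
\]
The Euler scheme with mesh $2^{-j}$ is defined path by path. Its uniform error has second moment at most $C_k2^{-j}$ under every $\PP\in\cP$, so it converges almost surely. Its upper limit is a version of $Y^k$ on $(\tau,T]$ that is $\FF$-predictable and valid under all $\PP$. Put $Y=\inf_kY^k$. Here and below, infinite values, which occur only on polar sets, are replaced by $0$.

Fix $\PP$. By the scalar comparison theorem \cite[Ch.~VI]{IW}, $Y^k\downarrow Y$ almost surely. The limit is finite because $\E^\PP\sup_t|Y^k_t-\xi|^2$ is bounded in $k$. Along a subsequence, $\int\sigma(s,Y^k_s)dB_s$ converges uniformly to $\int\sigma(s,Y_s)dB_s$, almost surely. The drift integrals then converge as well, and they are uniformly Lipschitz. Hence
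\[
Y_t=\xi+\int_\tau^t\hat\beta_sds+\int_\tau^t\sigma(s,Y_s)dB_s
\]
for a bounded process $\hat\beta$. Whenever $y_k\to y$, we have
\[
\beta_-(t,y,a)\le\liminf_k\beta^k(t,y_k,a)\le\limsup_k\beta^k(t,y_k,a)\le\beta_+(t,y,a).
\]
By Fatou's lemma, $\beta_-(t,Y_t,a_t)\le\hat\beta_t\le\beta_+(t,Y_t,a_t)$ for almost every $t$.

The dyadic Riemann sums of $\int\sigma(s,Y_s)dB_s$ converge almost surely under every $\PP$, by the same estimate as for the Euler scheme. Subtracting their limit from $Y$ and taking left derivatives gives an $\FF$-predictable version of $\hat\beta$ that does not depend on $\PP$. There is thus an $\FF$-predictable $\lambda_t\in[0,1]$ with $\hat\beta=\lambda\beta_++(1-\lambda)\beta_-$ almost everywhere under every $\PP$. Put
\begin{equation}\label{twopoint}
\mu_t=\lambda_t\delta_{u_+(t,Y_t,a_t)}+(1-\lambda_t)\delta_{u_-(t,Y_t,a_t)}.
\end{equation}

Let $(\tau_i,\theta_i,z_i)$, $i\geq1$, be the finitely many atoms of $N$ in chronological order, and let $\tau_0=0$. Apply the construction from $(\tau_i,x_{\tau_i})$. Use \eqref{twopoint} on $(\tau_i,\tau_{i+1}]$, put $x_t=Y_t$ on $(\tau_i,\tau_{i+1})$, and set
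\[
x_{\tau_{i+1}}=Y_{\tau_{i+1}}+f\big(\tau_{i+1},Y_{\tau_{i+1}},\theta_{i+1},Q(\mu_{\tau_{i+1}},z_{i+1})\big).
\]
After the last atom, continue up to $T$. This defines a Borel relaxed control, and $x_t$ solves \eqref{RSDE} under every $\PP$. The control is optimal by Proposition \ref{verif}.

2. Let $\Sigma=\{a\}$. Then $\cP$ has one element, under which $B$ is a Brownian motion. Choose a Borel selector $u^*(t,x)\in A^*(t,x,a)$. By \cite{Ve}, an equation with bounded Borel drift and bounded, Lipschitz, uniformly nondegenerate diffusion coefficient has a pathwise unique strong solution. This applies to
\[
dY=\beta(t,Y,u^*(t,Y),a)dt+\sigma(t,Y)dB.
\]
By \cite{Ka}, the solution is a Borel function of the initial time, the initial point and the Brownian increments. Concatenating at the jump times as above, we obtain a state controlled by $u^*(t,x_{t-})$. An $\FF$-predictable version of this control is optimal by Proposition \ref{verif}.
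\end{proof}

\section{G-SDEs without strong solutions}

A \emph{strong solution under $\PP$} is a c\`adl\`ag $\FF^\PP$-adapted process that satisfies the given equation $\PP$-almost surely. In the first three subsections we assume that $n\ge2$ and that $\Sigma$ has more than one element, and we study
\begin{equation}\label{add}
X_t=x+\int_0^tb(s,X_s)ds+B_t.
\end{equation}
Fix symmetric matrices $\mathsf a_0$ and $\Theta\neq0$ with $\mathsf a_0\pm\Theta\in\Sigma$.

We shall build a reference process $Z$ and split time into stages that accumulate at $0$. At the end of each early stage, $X-Z$ lies in one of two small balls. During the next stage the volatility moves these balls to a larger scale, and exchanges them or not according to a coin toss. Which ball is occupied then depends on an infinite product of independent signs, and cannot be recovered from $B$.

\subsection{Producing a drift from the volatility}

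Let $R=e^3$. Then $R>20$, and $R^i$ is irrational for every integer $i\ne0$. Let $\ee$ be the first basis vector of $\R^n$. Choose a smooth function $\chi$ that equals $1$ on $\{|y|\le2\}$ and has support in $\{|y|<3\}$. For $y=(y^1,\dots,y^n)$, define $w_0=0$ and
\begin{align*}
w_l(y)&=L\chi(y)\Big(\big(y^1-\tfrac{(-1)^l}{4R}\big)\big(1-(y^1)^2\big),-y^2,\dots,-y^n\Big),\qquad l=1,2,\\
w_3(y)&=\pi\chi(y)(-y^2,y^1,0,\dots,0).
\end{align*}
Fix $L$ so large that, for $l=1,2$, the time-one map of $w_l$ sends
\begin{equation}\label{sort}
\Big\{|y|\le1,\ \pm\big(y^1-\tfrac{(-1)^l}{4R}\big)\ge\tfrac1{4R}\Big\}\quad\text{into}\quad\big\{|y\mp\ee|\le\tfrac18\big\}.
\end{equation}
The time-one map of $w_3$ is a half turn on $\{|y|\le 2\}$, so it exchanges the two target balls. Let $C_0$ bound the four fields and their Lipschitz constants.

\begin{lemma}\label{gron}
There is $\delta\in(0,\frac12)$, depending only on $C_0$, with the following property. Let $W^{(0)},W^{(1)},W^{(2)}$ be fields that are bounded by $C_0$ and $C_0$-Lipschitz, and let $\Psi$ be obtained by applying their time-one maps in this order. Suppose that $y:[0,3]\to\R^n$ is continuous and
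\[
\Big|y(s)-y(i)-\int_i^sW^{(i)}(y(r))dr\Big|\le\delta\Big(3+\max_{[i,i+1]}|y|\Big)
\]
for $i=0,1,2$ and $s\in[i,i+1]$. Then $|y(3)-\Psi(y(0))|\le(1+|y(0)|)/16$.
\end{lemma}

\begin{proof}
For $\delta<\frac12$ the hypothesis gives $\max_{[i,i+1]}|y|\le2|y(i)|+2C_0+3$. So $\max_{[0,3]}|y|\le C(1+|y(0)|)$. Gronwall's lemma bounds the final error by $C'\delta(1+|y(0)|)$, where $C'$ depends only on $C_0$.
\end{proof}

We fix this $\delta$, and replace the fields by trigonometric polynomials whose frequencies do not resonate.

For $j\in\Z^n\setminus\{0\}$, the map $M\mapsto Mj\cdot\Theta Mj$ is a nonzero polynomial in the matrix $M$. We can therefore fix an invertible $M$ at which none of these polynomials vanishes. For $l=1,2,3$, let $\Lambda_l=c_lM\Z^n$. We choose $c_l>0$ so that $R^ic_l/c_{l'}$ is irrational for all $i\in\Z$, unless $i=0$ and $l=l'$. Then
\begin{equation}\label{nonres}
R^i\Lambda_l\cap\Lambda_{l'}=\{0\}\qquad\text{unless $i=0$ and $l=l'$.}
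\end{equation}
Let $W_l$ be the periodization of $w_l$ along the dual lattice
\[
\Lambda_l^*=\{z:\ \xi\cdot z\in2\pi\Z\text{ for all }\xi\in\Lambda_l\}.
\]
The $c_l$ can be taken so small that the nonzero vectors of $\Lambda^*_l$ are longer than $6$ and the mean of $W_l$ has norm less than $\delta/2$. Then $W_l$ obeys the same bounds as $w_l$ and equals $w_l$ on $\{|y|\le3\}$. Its flow moves no point by more than $6$.

By Fej\'er's theorem, there is an $\R^n$-valued trigonometric polynomial $v_l$ with $\|v_l-W_l\|_\infty\le\delta$ whose frequencies lie in a finite symmetric set $E_l\subset\Lambda_l\setminus\{0\}$. Put $v_0=W_0=0$. For $l=1,2,3$, define
\[
m_l(z)=1+\kappa_l\sum_{\xi\in E_l}e^{\mathrm i\xi\cdot z},\qquad q_l(z)=-\kappa_l\sum_{\xi\in E_l}\frac{\xi\cdot\mathsf a_0\xi}{\xi\cdot\Theta\xi}\,e^{\mathrm i\xi\cdot z},
\]
with $\kappa_l>0$ so small that $m_l\ge\frac12$ and $|q_l|\le\frac12$. Finally, set
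\begin{equation}\label{defv}
\mathsf a_l(z)=\mathsf a_0+\frac{q_l(z)}{m_l(z)}\,\Theta,\qquad v=\sum_{l=1}^3\frac{v_l}{\kappa_l}.
\end{equation}
The matrix fields $\mathsf a_l$ are smooth and periodic, with values in $\Sigma$. For $l=0,1,2,3$, let $\mathcal L_l\psi=\frac12\tr(\mathsf a_l\psi_{zz})$.

\begin{lemma}\label{corr}
Let $l\in\{0,1,2,3\}$ and $\xi\in\R^n\setminus\{0\}$. Put $c_{l,\xi}=\kappa_l$ if $l\neq0$ and $\xi\in E_l$, and $c_{l,\xi}=0$ otherwise. There is $\psi\in C_b^2(\R^n;\mathbb C)$ with
\[
\mathcal L_l\psi=e^{\mathrm i\xi\cdot z}-c_{l,\xi}.
\]
\end{lemma}

\begin{proof}
For $l=0$, take a multiple of $e^{\mathrm i\xi\cdot z}$. Let $l\ne0$. On the torus $\R^n/\Lambda_l^*$, the operator $\phi\mapsto e^{-\mathrm i\xi\cdot z}\mathcal L_l(e^{\mathrm i\xi\cdot z}\phi)$ is elliptic, and has index zero from $C^{2,1/2}$ to $C^{0,1/2}$.

Suppose that $\xi\notin\Lambda_l$ and that $\psi=e^{\mathrm i\xi\cdot z}\phi$ solves $\mathcal L_l\psi=0$. The periodic function $|\psi|$ attains its maximum, and after multiplying by a constant of modulus one we may assume that $\psi$ is real and nonnegative there. The strong maximum principle shows that $\operatorname{Re}\psi$ is constant and equal to $\max|\psi|$. So $\psi$ is constant. But $\psi(z+z')=e^{\mathrm i\xi\cdot z'}\psi(z)$ for $z'\in\Lambda_l^*$, and some of these factors differ from $1$. Thus $\psi=0$. The operator is injective, hence onto, which proves the lemma in this case.

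Suppose that $\xi\in\Lambda_l$. On the torus, the kernel of $\mathcal L_l$ consists of the constants, so its range has codimension one. Since $m_l\mathsf a_l=m_l\mathsf a_0+q_l\Theta$, the definition of $q_l$ gives
\[
\sum_{i,j}\partial_i\partial_j(m_l\mathsf a_l^{ij})=0.
\]
The range therefore consists exactly of the functions orthogonal to $m_l$. The function $e^{\mathrm i\xi\cdot z}-c_{l,\xi}$ is one of them.
\end{proof}

\subsection{Passing a sign through infinitely many scales}

Put $r_k=R^{-k}$.

\begin{proposition}\label{cascade}
Let $\tau_k>0$, $k\ge k_0$, and $t_k=3\sum_{j\ge k}\tau_j$. Assume that $t_{k_0}\le T$ and $\sum_kr_k^2/\tau_k<\infty$. Let $b$ be bounded and Borel, and suppose that
\[
b(t,x)=\ell_k(x)+\frac{r_k}{\tau_k}\Big[p\Big(\frac x{r_k}\Big)+o_k(x)\Big],\qquad t_{k+1}<t\le t_k,
\]
where
\begin{enumerate}
\item $p(z)=\sum_{|i|\le I}d_iv(R^iz)$, with real coefficients $d_i$ and $d_0=1$;
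\item $\|o_k\|_\infty\le\delta$ and $\sup_k\|\ell_k\|_\infty<\infty$;
\item $\tau_k\Lip(\ell_k)\le\lambda$ for some $\lambda\in[0,\delta]$ such that $e^{3\lambda k}t_k\to0$.
\end{enumerate}
Then for every $x$ there is $\PP\in\cP$ under which \eqref{add} has no strong solution on any interval $[0,t]$, $t>0$.
\end{proposition}

\begin{proof}
\emph{Step 1. The law $\PP$.} Call $(t_{k+1},t_k]$ stage $k$, and divide it into three phases of length $\tau_k$. Take independent variables $\eta_k$, uniform on $\{1,2\}$, and $\zeta_k$, uniform on $\{-1,1\}$. Each phase receives an index $l$:
\begin{itemize}
\item the first phase has index $\eta_k$;
\item the second has index $3$ if $\zeta_k=-1$, and index $0$ if $\zeta_k=1$;
\item the third has index $0$.
\end{itemize}
We want a continuous process $Z$ with $Z_0=x$ which, in a phase of stage $k$ with index $l$, is the diffusion with drift $\ell_k(Z)$ and covariance $\mathsf a_l(Z/r_k)$. After $t_{k_0}$ we use drift $0$ and covariance $\mathsf a_0$.

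To construct it, keep the process at $x$ until time $t_K$ and then solve these Lipschitz equations. The coefficients are uniformly bounded, so the joint laws of the process and the indices are tight as $K\to\infty$. Take a weak limit point. It has the following property.

\begin{itemize}
\item[(M)] Let $s$ be the starting time of a phase. The indices of the phases after $s$ are independent of $Z|_{[0,s]}$ and of the earlier indices. Given $Z|_{[0,s]}$ and all the indices, $Z|_{[s,T]}$ is the prescribed diffusion started from $Z_s$.
\end{itemize}

Indeed, (M) holds for the approximations once $t_K<s$. It passes to the limit because only finitely many phases follow $s$, and the law of the diffusion depends continuously on its starting point.

Let $\ell(t,\cdot)=\ell_k$ on stage $k$ and $\ell=0$ after $t_{k_0}$. Put
\[
B_t=Z_t-x-\int_0^t\ell(s,Z_s)ds,
\]
and adjoin an independent Poisson measure $N$. We use the filtration generated by $Z$, by the whole of $N$ at time $0$, and by each index from the start of its phase. By (M), $B$ is a martingale on $(0,T]$ with volatility in $\Sigma$. It is bounded in $L^2$ and continuous, so it is a martingale on $[0,T]$. The law $\PP$ of $(B,N)$ thus belongs to $\cP$.

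Suppose that $X$ is a strong solution under $\PP$ on some interval $[0,t]$. From now on we consider only stages contained in that interval. By continuity, $X_s$ is almost surely a Borel function of $(B|_{[0,s]},N)$. We may therefore regard $X$ as an adapted process on the space just constructed. Put $Y=X-Z$.

\emph{Step 2. An a priori bound.} The process $Y$ is Lipschitz, with $|Y_s|\le Cs$. On stage $k$,
\begin{equation}\label{Yeq}
\dot Y=\ell_k(Z+Y)-\ell_k(Z)+\frac{r_k}{\tau_k}\Big[p\Big(\frac{Z+Y}{r_k}\Big)+o_k(X)\Big].
\end{equation}
By Gronwall's lemma, $|Y|\le e^{3\lambda}(|Y_{t_{k+1}}|+Cr_k)$ on this stage. Iterating, for every $j>k$ we obtain on stage $k$
\[
|Y|\le Ce^{3\lambda(j-k)}t_j+C\sum_{i=k}^{j-1}e^{3\lambda(i-k+1)}r_i.
\]
Let $j\to\infty$. Assumption 3 and the inequality $e^{3\lambda}<R$ give
\begin{equation}\label{apriori}
|Y|\le C_1r_k\quad\text{on stage }k,
\end{equation}
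with a deterministic $C_1$ independent of $k$.

\emph{Step 3. Averaging.} Consider a phase of stage $k$, with index $l$ and starting time $s_0$. For $s\in[0,1]$, put
\[
z(s)=\frac{Z_{s_0+\tau_ks}}{r_k},\qquad y(s)=\frac{Y_{s_0+\tau_ks}}{r_k},\qquad\varepsilon_k=\frac{r_k}{\sqrt{\tau_k}}.
\]
The martingale part of $z$ has covariance $\varepsilon_k^{-2}\mathsf a_l(z)$. Its drift is bounded by $C\tau_k/r_k\le C'/\varepsilon_k$. By \eqref{Yeq} and \eqref{apriori}, $|\dot y|\le C$.

Let $\xi$ be a frequency of $p$, and let $\psi$ be given by Lemma \ref{corr}. It\^o's formula yields
\begin{align*}
\int_0^s(e^{\mathrm i\xi\cdot z}-c_{l,\xi})e^{\mathrm i\xi\cdot y}dr
={}&\varepsilon_k^2\big[\psi(z)e^{\mathrm i\xi\cdot y}\big]_0^s-\varepsilon_k^2\int_0^se^{\mathrm i\xi\cdot y}\psi_z(z)\cdot dz\\
&-\mathrm i\varepsilon_k^2\int_0^s\psi(z)e^{\mathrm i\xi\cdot y}\,\xi\cdot\dot y\,dr.
\end{align*}
By Doob's inequality, the supremum over $s\le1$ of the right side has second moment at most $C\varepsilon_k^2$.

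Multiply by the Fourier coefficients of $p$ and sum over its finitely many frequencies, all of which are nonzero. For $l\ne0$, \eqref{nonres} and \eqref{defv} show that the part of $p$ with frequencies in $E_l$ is exactly $v_l/\kappa_l$. Hence, for all four values of $l$,
\[
\E\sup_{s\le1}\Big|\int_0^s\big[p(z+y)-v_l(y)\big]dr\Big|^2\le C\varepsilon_k^2.
\]
Since $\sum\varepsilon_k^2<\infty$, almost surely this supremum is at most $\delta$ in all three phases of stage $k$, for all large $k$.

For such $k$, the hypothesis of Lemma \ref{gron} holds with the fields $W_l$. The averaging, the difference $v_l-W_l$ and the term $o_k$ each contribute at most $\delta$, and $\ell_k$ contributes at most $\delta\max|y|$. Write $y_k=Y_{t_k}/r_k$, and let $\Psi_k$ be the composition of the three time-one maps of stage $k$. Almost surely, for all large $k$,
\begin{equation}\label{stage}
|y_k-\Psi_k(y_{k+1}/R)|\le\tfrac1{16}\big(1+|y_{k+1}|/R\big).
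\end{equation}

\emph{Step 4. The sign recursion.} The map $\Psi_k$ moves points by at most $12$. So \eqref{stage} gives $|y_k|\le\frac{17}{16R}|y_{k+1}|+13$. The sequence $(y_k)$ is bounded by \eqref{apriori}, and therefore $\limsup|y_k|<14<R$. Thus, for all $k$ beyond a finite random index $k_1$, we have $|y_{k+1}/R|\le1$, and the error in \eqref{stage} is at most $\frac18$.

Let $O_\pm=\{|y\mp\ee|\le\frac14\}$. Put $S_k=1$ if $y_k^1\ge0$, and $S_k=-1$ otherwise. For $k\ge k_1$, property \eqref{sort} has two consequences.
\begin{enumerate}
\item[(a)] If $y_{k+1}\in O_+\cup O_-$, then $y_k\in O_+\cup O_-$ and $S_k=\zeta_kS_{k+1}$. Indeed $|y^1_{k+1}|/R\ge\frac3{4R}$, so \eqref{sort} applies for both values of $\eta_k$.
\item[(b)] If $(S_{k+1},\eta_k)$ equals $(1,1)$ or $(-1,2)$, then $y_k\in O_+\cup O_-$.
\end{enumerate}
Since $X$ is adapted, $S_{k+1}$ is a function of $(Z|_{[0,t_{k+1}]},N)$. By (M), the condition in (b) has conditional probability $\frac12$ given $N$ and the earlier stages. These conditions are therefore independent events, and almost surely they hold for arbitrarily large $k$. Applying (a) downwards from such indices, we obtain
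\begin{equation}\label{sign}
S_k=\zeta_kS_{k+1}\quad\text{for all }k\ge k_1,\quad\text{almost surely.}
\end{equation}

\emph{Step 5. The later path does not determine the sign.} Let $\mathcal G_K$ be generated by $N$, by $Z|_{[t_K,T]}$ and by the $\zeta_j$ with $j<K$. We claim that there is $c>0$ such that, for all large $K$ and every $\mathcal G_K$-measurable $\phi$ with values in $\{-1,1\}$,
\begin{equation}\label{guess}
\mathrm{Prob}(\phi\ne\zeta_KS_{K+1})\ge c.
\end{equation}

Condition on $N$ and on everything before the second phase of stage $K$. This fixes $S_{K+1}$ and the position $z_0$ of $Z$ at the start of that phase, and leaves $\zeta_K$ uniform. Let $\pi_\pm$ be the conditional law of $Z_{t_K}$ given also $\zeta_K=\pm1$. By (M), the conditional law of $\phi$ given $N$ and all phases up to $t_K$ depends only on $(Z_{t_K},N)$. The conditional probability of the event in \eqref{guess} is therefore at least half the total mass of $\pi_+\wedge\pi_-$.

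For either value of $\zeta_K$, the second phase ends within $C\sqrt{\tau_K}$ of $z_0$ with probability at least $\frac12$. In the third phase, $Z$ is a Brownian motion with covariance $\mathsf a_0$ plus a uniformly bounded drift. By Girsanov's theorem and Pinsker's inequality, removing this drift changes $\pi_\pm$ by $O(\sqrt{\tau_K})$ in total variation. Without the drift, both laws have a density at least $c'\tau_K^{-n/2}$ on the ball of radius $\sqrt{\tau_K}$ about $z_0$, with $c'>0$ independent of $K$ and $z_0$. This proves \eqref{guess}.

By \eqref{sign}, we can fix $k$ such that $S_j=\zeta_jS_{j+1}$ for all $j\ge k$, with probability at least $1-c/3$. The $\sigma$-fields $\mathcal G_K$ increase with $K$, and together they determine $(Z,N)$, hence $S_k$. So for large $K$ there is a $\mathcal G_K$-measurable sign $\phi'$ that equals $S_k$ with probability at least $1-c/3$. Then
\[
\phi=\zeta_k\cdots\zeta_{K-1}\,\phi'
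\]
is $\mathcal G_K$-measurable, and equals $\zeta_KS_{K+1}$ with probability at least $1-2c/3$. This contradicts \eqref{guess}.
\end{proof}

\subsection{Failure of the Zvonkin--Veretennikov theorem}

\begin{theorem}\label{ZV}
Let $n\ge2$, and let $\Sigma$ have more than one element.
\begin{enumerate}
\item Let $\alpha\in(0,1)$. The time-independent drift
\begin{equation}\label{Wei}
\bar b(x)=\sum_{j\ge0}R^{-\alpha j}v(R^jx)
\end{equation}
is bounded and $\alpha$-H\"older. For every $x$ there is $\PP\in\cP$ under which \eqref{add} with $b=\bar b$ has no strong solution on any interval $[0,t]$, $t>0$.
\item Fix $x$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$. Consider the bounded Borel drifts satisfying $|b(t,y)-b(t,y')|\le\omega(|y-y'|)$. Equation \eqref{add} has a strong solution for all these drifts, under every $\PP\in\cP$, if and only if $\int_{0+}dr/\omega(r)=\infty$.
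\end{enumerate}
\end{theorem}

\begin{proof}
1. Since $v$ is bounded and Lipschitz,
\[
|\bar b(y)-\bar b(y')|\le C\sum_jR^{-\alpha j}\min(1,R^j|y-y'|)\le C'|y-y'|^\alpha.
\]
Take $\tau_k=R^{-(1-\alpha)k}$. Then $r_k^2/\tau_k=R^{-(1+\alpha)k}$ is summable, $t_k=Ce^{-3(1-\alpha)k}$, and
\[
\bar b(x)=\frac{r_k}{\tau_k}\sum_{i\ge-k}R^{-\alpha i}v\Big(R^i\frac x{r_k}\Big).
\]
For $k\ge I$, let the terms with $i<-I$ form $\ell_k$, those with $|i|\le I$ form $p$, and those with $i>I$ form $o_k$. The $\ell_k$ are partial sums of \eqref{Wei}, so they are uniformly bounded. Moreover,
\[
\|o_k\|_\infty\le\|v\|_\infty\sum_{i>I}R^{-\alpha i},\qquad\tau_k\Lip(\ell_k)\le\lambda:=\Lip(v)\sum_{i>I}R^{-(1-\alpha)i}.
\]
Choose $I$ so large that both bounds are at most $\delta$ and $\lambda<1-\alpha$. Then choose $k_0\ge I$ with $t_{k_0}\le T$. Proposition \ref{cascade} applies.

2. Suppose that the integral diverges. By the theorems of Carath\'eodory and Osgood, the equation $\dot Y=b(t,Y+B_t)$, $Y_0=x$, has exactly one solution for each continuous path $B$. Its restriction to $[0,t]$ depends continuously on $B|_{[0,t]}$. So $X=Y+B$ is a strong solution under every $\PP$.

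Suppose that the integral converges. Put $C_2=\Lip(v)+2\|v\|_\infty$ and $\tau_k=C_2r_k/\omega(r_k)$. Since
\[
\int_{r_{k+1}}^{r_k}\frac{dr}{\omega(r)}\ge\Big(1-\frac1R\Big)\frac{r_k}{\omega(r_k)},
\]
the $\tau_k$ are summable. So are the numbers $r_k^2/\tau_k=r_k\omega(r_k)/C_2$. Choose $k_0$ with $t_{k_0}\le T$. Put $b(t,y)=(r_k/\tau_k)v(y/r_k)$ on stage $k\ge k_0$, and $b=0$ at all other times. By the concavity and monotonicity of $\omega$, on stage $k$,
\[
|b(t,y)-b(t,y')|\le\omega(r_k)\min(1,|y-y'|/r_k)\le\omega(|y-y'|).
\]
Proposition \ref{cascade} applies with $p=v$, $\ell_k=o_k=0$ and $\lambda=0$.
\end{proof}

\subsection{Jumps of infinite intensity}

In this subsection $n$ and $\Sigma$ are arbitrary and $\nu(\Gamma)=\infty$. Choose disjoint Borel sets $\Gamma_k$, $k\ge1$, with finite measures $\lambda_k=\nu(\Gamma_k)$ such that
\[
\lambda_k\ge2^k(1+\bar\lambda_{k-1}),\qquad\text{where }\bar\lambda_k=\lambda_1+\dots+\lambda_k.
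\]
An atom of $N$ with $\theta\in\Gamma_k$ is called a jump of type $k$.

Put $\delta_k=2^{-k-4}$. Choose inductively numbers $\rho_k>0$, $k\ge0$, whose inverses are integers and which decrease so fast that
\begin{equation}\label{rho}
\rho_k^2\le\frac{4^{-k}}{\bar\lambda_{k+1}},\qquad\sum_{j\ge k+2}2^j\lambda_j\rho_{j-1}\le\delta_k\rho_k.
\end{equation}
In particular $\rho_{k+1}\le\delta_k\rho_k$ and $\sum_k\lambda_k\rho_{k-1}<\infty$.

Let $F_k:\R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ on $[\delta_k,\frac12-\delta_k]$ and to $0$ on $[\frac12+\delta_k,1-\delta_k]$. Consider
\begin{equation}\label{jumpeq}
X_t=x+B_t+\ee\sum_{k\ge1}\frac{\rho_{k-1}}2\int_0^tF_k\Big(\frac{X^1_{s-}}{\rho_k}\Big)N(ds,\Gamma_k\times[0,1]).
\end{equation}
A jump of type $k$ reads the state at scale $\rho_k$ and changes it at the larger scale $\rho_{k-1}$.

\begin{proposition}\label{jump}
Let $\PP\in\cP$ have a constant deterministic volatility. For every $x$ and $T$, equation \eqref{jumpeq} has no strong solution under $\PP$.
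\end{proposition}

\begin{proof}
Suppose that $X$ is one. Under $\PP$, the processes $B$ and $N$ are independent.

\emph{Step 1. A chain of jumps.} Extend $N$ independently to negative times. Let $s_0=T$, and let $s_k$ be the last time strictly before $s_{k-1}$ of a jump of type at most $k$. Apply the strong Markov property to the time-reversed Poisson measure. The gaps $s_{k-1}-s_k$ are exponential with parameters $\bar\lambda_k$, and the jump at $s_k$ has type $k$ with probability $\lambda_k/\bar\lambda_k\ge1-2^{-k}$. All these gaps and types are independent.

Since $\sum1/\bar\lambda_k<\infty$, with positive probability every $s_k$ is positive and carries a jump of type $k$. By the Borel--Cantelli lemma, almost surely, for all large $k$,
\begin{equation}\label{gaps}
s_k-s_{k+1}\ge\frac{2^{-k}}{\bar\lambda_{k+1}}\ge2^k\rho_k^2,
\end{equation}
and there are at most $2^k\lambda_k$ jumps of type $k$ in $[0,T]$.

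Take an $\FF$-predictable version of $X_{t-}$. By Fubini's theorem, we can fix a realization of $N$ that has all these properties and for which \eqref{jumpeq} holds for almost every $B$. The times $s_k$ are now deterministic, and $\xi_k=X^1_{s_k-}$ is a Borel function of $B|_{[0,s_k]}$. Only jumps of type at least $k+2$ occur in $(s_{k+1},s_k)$. So by \eqref{rho}, for all large $k$,
\begin{equation}\label{rec}
\xi_k=\xi_{k+1}+\frac{\rho_k}2F_{k+1}\Big(\frac{\xi_{k+1}}{\rho_{k+1}}\Big)+B^1_{s_k}-B^1_{s_{k+1}}+\vartheta_k,\qquad0\le\vartheta_k\le\delta_k\rho_k.
\end{equation}

Given $B|_{[0,s_{k+1}]}$, the variable $\xi_k-\vartheta_k$ is Gaussian. By \eqref{gaps}, its standard deviation is at least $\rho_k$ for large $k$. Hence $\xi_k/\rho_k$ lies within $3\delta_k$ of $\frac12\Z$ with probability at most $C\delta_k$. Fix $k$ so large that \eqref{gaps} and \eqref{rec} hold from $k$ on, and that the event
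\[
\mathcal E=\big\{\operatorname{dist}(\xi_j/\rho_j,\tfrac12\Z)>3\delta_j\text{ for all }j>k\big\}
\]
has probability at least $\frac12$.

\emph{Step 2. Amplification of a small shift.} For $K>k$, let $\psi_K$ be the continuous path that is $0$ before $s_{K+1}$, equals $\frac12\rho_K\ee$ after $s_K$, and is affine in between. By \eqref{gaps}, its Cameron--Martin norm tends to zero.

Put $\xi'_j=\xi_j(B+\psi_K)$ and $\Delta_j=\xi'_j-\xi_j$. The law of $B+\psi_K$ is equivalent to that of $B$, so the $\xi'_j$ satisfy \eqref{rec} for the shifted path. Also $\Delta_{K+1}=0$, by adaptedness. We claim that, on $\mathcal E$,
\begin{equation}\label{half}
\big||\Delta_j|-\tfrac12\rho_j\big|\le2\delta_j\rho_j,\qquad k\le j\le K.
\end{equation}

For $j=K$ this follows from \eqref{rec}. Suppose that it holds for $j+1$, where $k\le j<K$. On $\mathcal E$, the numbers $\xi_{j+1}/\rho_{j+1}$ and $\xi'_{j+1}/\rho_{j+1}$ then lie in opposite half periods, at distance at least $\delta_{j+1}$ from $\frac12\Z$. The values of $F_{j+1}$ at these points differ by exactly $1$. The Brownian increments over $[s_{j+1},s_j]$ are the same for both paths, so
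\[
\Delta_j=\pm\tfrac12\rho_j+\Delta_{j+1}+\vartheta_j'-\vartheta_j.
\]
Since $|\Delta_{j+1}|\le\rho_{j+1}\le\delta_j\rho_j$ and $|\vartheta_j'-\vartheta_j|\le\delta_j\rho_j$, this proves \eqref{half}.

Thus $|\Delta_k|\ge\rho_k/4$ with probability at least $\frac12$, for every $K>k$. On the other hand, as $K\to\infty$, $\psi_K\to0$ uniformly and the law of $B+\psi_K$ converges to that of $B$ in total variation. Approximating $\xi_k$ in probability by continuous functions of $B$, we find that $\Delta_k\to0$ in probability. This is a contradiction.
\end{proof}

\section{The existence theorem for relaxed control problems}

We can now prove the main result.

\begin{theorem}\label{main}
Fix $n$, $\Sigma$, $\nu$, $T$ and the initial state $x$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every system satisfying (A) has an optimal relaxed control.
\item[(ii)] $\nu(\Gamma)<\infty$ and, in addition, $n=1$ or $\Sigma$ is a single matrix.
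\end{enumerate}
More precisely:
\begin{enumerate}
\item[(a)] Under (ii), every system satisfying (A) has an optimal Borel relaxed control that mixes at most two actions at each time.
\item[(b)] Suppose that $n\ge2$ and that $\Sigma$ has more than one element. There are a closed ball $A\subset\R^n$ and a function $h\in C_b^\infty(\R^n\times A)$, convex in $u$, such that the problem
\[
dx_t=u_tdt+dB_t,\qquad J(u)=\sup_{\PP\in\cP}\E^\PP\int_0^Th(x_t,u_t)dt
\]
has no optimal relaxed control for any $x$ and $T$.
\item[(c)] Suppose that $\nu(\Gamma)=\infty$. There is a time-independent system satisfying (A), with $\sigma=I$, $\gamma=0$ and $g=0$, that has no optimal relaxed control for any $x$ and $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence follows from (a), (b) and (c). Assertion (a) is Theorem \ref{pos}.

(b) Let $\bar b$ be the drift \eqref{Wei}, with $\alpha=\frac12$. Choose partial sums $b_j$ of its series with $\|b_j-\bar b\|_\infty\le2^{-j}$, and let $A$ be a closed ball containing the ranges of all the $b_j$. Let $\phi:\R\to\R$ be smooth, convex and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Put
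\[
h(x,u)=\sum_{j\ge1}\epsilon_j\,\phi\big(|u-b_j(x)|^2-4^{-j}\big),
\]
where $\epsilon_j>0$ is so small that the $j$th term has norm at most $2^{-j}$ in $C_b^j(\R^n\times A)$.

Then $h$ belongs to $C_b^\infty$, is nonnegative, and is convex in $u$. It vanishes exactly when $|u-b_j(x)|\le2^{-j}$ for all $j$, that is, when $u=\bar b(x)$.

The Lipschitz feedback $u_t=b_j(x_t)$ defines a Borel strict control, since the closed-loop equation can be solved path by path. Its cost is at most $T\Lip(h)2^{-j}$. So the infimum of $J$ is zero.

An optimal relaxed control would therefore satisfy $J^\PP(\mu)=0$ for every $\PP\in\cP$. This forces $\mu_t=\delta_{\bar b(x_t)}$, $dt\otimes\PP$-a.e. Its state would be a strong solution of \eqref{add} with drift $\bar b$ under every $\PP\in\cP$, contradicting Theorem \ref{ZV}.

(c) Let $A$ be the unit circle in $\R^2$, and let $U(x)=(\cos2\pi x^1,\sin2\pi x^1)$. Since $1/\rho_k$ is an integer, there is a continuous $\phi_k:A\to[0,1]$ with $\phi_k(U(x))=F_k(x^1/\rho_k)$. Put
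\[
f(\theta,u)=\ee\sum_{k\ge1}\frac{\rho_{k-1}}2\phi_k(u)\mathbf 1_{\Gamma_k}(\theta),\qquad b(u)=\int_\Gamma f(\theta,u)\nu(d\theta),
\]
and $h(x,u)=|u-U(x)|^2$. Because $\sum_k\lambda_k\rho_{k-1}<\infty$, assumptions (A) hold. The drift cancels the compensator, so
\[
dx_t=dB_t+\int_{\Gamma\times A}f(\theta,u)N^\mu(dt,d\theta,du).
\]

Let $X^m$ be the pathwise solution of \eqref{jumpeq} with the sum restricted to $k\le m$, and use the strict control $u_t=U(X^m_{t-})$. Its state differs from $X^m$ only by the jumps of type greater than $m$. Under every $\PP\in\cP$,
\[
\E^\PP|x_t-X_t^m|\le T\sum_{k>m}\lambda_k\rho_{k-1}.
\]
Letting $m\to\infty$ shows that the infimum of $J$ is zero.

Now let $\PP$ have constant deterministic volatility. An optimal relaxed control would satisfy $\mu_t=\delta_{U(x_{t-})}$, $dt\otimes\PP$-a.e. Both sides are predictable, and the compensator of $N$ is absolutely continuous in time. So the equality also holds at all jump times, almost surely. The state would then be a strong solution of \eqref{jumpeq}, contradicting Proposition \ref{jump}.
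\end{proof}

\begin{remark}
The system in (b) has no jumps and satisfies the hypotheses of \cite[Theorem 4.2]{RC}. The existence assertion of that theorem therefore fails for $n\ge2$. Under the law $\PP$ of Theorem \ref{ZV}, even $J^\PP$ has no minimizer, contrary to \cite[Lemma 4.3]{RC} and \cite[Lemma 8]{GRK}. The classical results invoked there give a minimizer in the weak sense, which need not be adapted to the noise.
\end{remark}

\begin{remark}
Two restrictions should be kept in mind. First, assertion (a) uses the nondegeneracy (A3), and we do not decide the scalar case with degenerate $\sigma$. Second, Theorem \ref{ZV} and assertion (b) concern the full family $\cP$ of Section 2. We do not claim that the volatility constructed in Proposition \ref{cascade} is adapted to its driving Brownian motion.
\end{remark}

\end{document}
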